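# Tree-Like Networks Are Extremal for Weak-Selection Information Diffusion at Uniform Degree $k\ge 36$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Chen and Liu modeled information forwarding as a graphical evolutionary game with symmetric payoffs. For networks of uniform degree $k$, they used pair approximation to express the stable state through the payoffs and $k$ alone. We ask what the degree can really guarantee under weak selection. For $k\ge36$, their formula becomes a sharp one-sided bound once $k$ is replaced by a constant $k_*<k$ of the $k$-regular tree. If the modified formula strictly favors forwarding at every frequency, then forwarding takes over on every connected $k$-regular network, at a small selection intensity that does not depend on the network. Apart from boundary cases, no other payoffs have this property. On expanders, the stable state is given by the same formula with an effective degree at most $k_*$, and equality holds exactly for locally tree-like networks. For $3\le k\le35$ the bounds hold with a weaker constant, which is still below $k$. The results cover imitation, death-birth and birth-death updating.

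## I. Introduction

Whether a message spreads over a social network depends on the forwarding decisions of its users. An analyst rarely sees the whole network, so predictions that need only the degrees are valuable. Jiang, Chen and Liu [1] obtained such a prediction from a graphical evolutionary game, and it agreed well with their simulations. Their derivation, however, neglects cycles and correlations beyond neighboring pairs. Which part of the prediction holds on every network of a given degree, and how far can that part be improved?

Earlier work falls into two groups. The first uses pair approximation. It includes the replicator equation on graphs of Ohtsuki and Nowak [2] and the analysis in [1]. Within this approximation, Morita [3] argued that clustering acts like a reduction of the degree.

The second group treats the game rigorously as a perturbation of the voter model. Cox, Durrett and Perkins [4] and Durrett [5] studied lattices of dimension at least three. There the limiting equation has the form found in [2], with coefficients given by three coalescing random walks. Related limits are known on tori [6] and on graphs satisfying mixing conditions [7]. On an arbitrary fixed graph, fixation probabilities have been expanded to first order in the selection intensity [8], [9].

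These results describe a given network through its own coalescence quantities. To our knowledge, the extreme values of the three-walk coefficients over all networks of a given degree were not known. We solve this extremal problem, in the direction that governs guaranteed takeover, for $k\ge36$. There are three contributions, all for symmetric payoffs and weak selection.

1. For $k\ge36$, we prove a sharp three-point inequality for the voter model on all $k$-regular graphs (Lemma 2). It assumes no symmetry, girth or expansion.
2. For $k\ge36$, we find, up to its boundary, the set of payoffs for which forwarding takes over on every connected $k$-regular network (Theorem 1 and Corollary 1).
3. We show that every $k$-regular expander sequence with $k\ge3$ has effective degree strictly below $k$. For $k\ge36$, the maximum is attained exactly by the locally tree-like sequences (Theorem 2).

Section II sets up the game. Sections III and IV treat arbitrary uniform degree networks and expanders, and Section V concludes.

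## II. Graphical Evolutionary Game Formulation

### A. Basic Concepts

Let $G$ be a connected simple $k$-regular graph on $N$ users, where $k\ge3$, and put $d=k-1$. Write $\eta_x=1$ if user $x$ forwards and $\eta_x=0$ otherwise. Let $M=\sum_x\eta_x$ and $p_f=M/N$.

As in [1], the payoffs are $u(1,1)=u_{ff}$, $u(1,0)=u(0,1)=u_{fn}$ and $u(0,0)=u_{nn}$, all in $(0,1)$. At selection intensity $\alpha$, the fitness of $x$ is
$$\pi_x=1-\alpha+\alpha U_x,\qquad U_x=\sum_{z\sim x}u(\eta_x,\eta_z).$$
We run the three update rules of [1] in continuous time.

- *Birth-death (BD):* at rate $\pi_x$, user $x$ passes its strategy to a uniform neighbor.
- *Death-birth (DB):* at rate 1, each user copies a neighbor chosen in proportion to fitness.
- *Imitation (IM):* at rate $(k+1)/k$, each user copies itself or a neighbor, chosen in proportion to fitness.

Let $L_\alpha$ be the generator. For all three rules, $L_0$ generates the voter model, in which each user copies a uniform neighbor at rate 1. Its ancestral lines are rate-one coalescing random walks [10]. We write $P$ for the transition matrix of simple random walk and $P_t=e^{t(P-I)}$.

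### B. Effective Degree

Put $a=u_{fn}-u_{ff}$ and $b=u_{fn}-u_{nn}$. For real $K\ge2$ define
$$\Gamma_K(p)=(K-1)b-a-(K-2)(a+b)p .$$
When $\Gamma_K$ is not constant, its root is
$$p_K=\frac12+\frac{K}{K-2}\cdot\frac{b-a}{2(a+b)}.\tag{1}$$
The pair approximation says that $\dot p_f$ is a positive multiple of $p_f(1-p_f)\Gamma_k(p_f)$. Thus $p_k$ is the interior state of [1], in the form given directly after its Theorem 1. We call $K$ the *effective degree*.

For $j=1,2$, a *$j$-path* is a non-backtracking path $(z,x,\dots,y)$ of length $j+1$, so that $y$ lies $j$ steps beyond $x$. Start coalescing walks $Z,X,Y$ from $z,x,y$. On the infinite $k$-regular tree $\mathbb T$, let $r_j^*>0$ be the probability that $Y$ and $Z$ coalesce and never meet $X$. With the weights in Table I, define
$$\gamma_*=\frac{d}{d-1}(\beta_1r_1^*+\beta_2r_2^*),\qquad k_*=\frac{k}{1+d\gamma_*}<k .$$

**Table I. Weights and the effective degree of the tree.**

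| Rule | $(\beta_1,\beta_2)$ | $k_*$ as $k\to\infty$ |
|---|---|---|
| IM | $(3,d)/(k+3)$ | $k-\frac{13}{9k}+O(k^{-2})$ |
| DB | $(1,d)/(k+1)$ | $k-\frac{7}{9k}+O(k^{-2})$ |
| BD | $(1,0)$ | $k-\frac13+O(k^{-1})$ |

To obtain the last column, note that $Y$ and $Z$, run independently of $X$, meet with probability $d^{-j-1}$. They do so without any outward step with probability $k^{-j-1}$. Given the latter event, up to an error $O(1/k)$, the walk $X$ escapes exactly when it jumps before $Y$ or $Z$ reaches $x$. This has probability $\frac13$ for $j=1$ and $\frac12\cdot\frac13+\frac12\cdot\frac59=\frac49$ for $j=2$. Hence $r_1^*=\frac1{3k^2}+O(k^{-3})$ and $r_2^*=\frac4{9k^3}+O(k^{-4})$.

To state results for all degrees at once, set
$$\hat\gamma=\begin{cases}\gamma_*,&k\ge36,\\[2pt] \dfrac{2\beta_1(k-2)}{27k^3},&3\le k\le35,\end{cases}\qquad\quad \hat k=\frac{k}{1+d\hat\gamma}.$$
Then $\hat k<k$ always, and $\hat k=k_*$ for $k\ge36$.

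## III. Information Diffusion over Arbitrary Uniform Degree Network

In this section, constants may depend on $k$, the rule and the payoffs. They never depend on $G$, $\eta$ or $\alpha$.

### A. Evolution Dynamics of Network State

A *statistic* is a real function of $(G,\eta)$. It is *tame* if changing one user's strategy changes it by at most a constant. We write $F\succeq F_1$ if $F-F_1\ge L_0\Phi$ pointwise for some tame $\Phi$, and $F\approx F_1$ if this holds with equality. Both relations are transitive and respect nonnegative linear combinations.

We use the standard resolvent construction of correctors (see, e.g., [11]). Fix $0<\delta\le0.01$. Let $\mu_\eta$ be the law of the voter model started from $\eta$ and observed at an independent exponential time $T$ of rate $\delta$. Put $\bar F(\eta)=\mu_\eta(F)$. Integration by parts gives
$$L_0\bar F=\mu_\eta(L_0F)=\delta(\bar F-F).\tag{2}$$
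Under the natural coupling, a single discrepancy spreads as a voter model, so its expected size stays 1. Hence, if $F$ is tame, then $\bar F$ is tame and $\bar F\approx F$.

For a uniform non-backtracking path $(v_0,\dots,v_i)$ and a uniform $j$-path, define the tame statistics
$$Q_i=N\,\mathbb E[\eta_{v_0}(1-\eta_{v_i})],\qquad A_j=N\,\mathbb E[\eta_x(1-\eta_y)(1-\eta_z)].$$
Put $Q=Q_1$ and $B=\beta_1A_1+\beta_2A_2$. A prime denotes evaluation at $1-\eta$. Path reversal gives $Q_i'=Q_i$.

There are $kQ$ edges whose ends disagree. A user's switching rate vanishes unless it lies on such an edge, and it differs from the neutral rate by $O(\alpha)$. Thus, for tame $\Phi$,
$$L_\alpha\Phi=L_0\Phi+O(\alpha Q).\tag{3}$$

The identities in the next lemma are finite-graph forms of the coalescence identities in [4], [5].

*Lemma 1:* Let $w_i=1+d^{-1}+\dots+d^{1-i}$. Then
$$Q_i\succeq w_iQ,\qquad B+B'\approx(1-1/d)Q.\tag{4}$$
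Moreover, $L_\alpha M=\alpha J+O(\alpha^2Q)$, where for some constant $c_0>0$
$$J\approx c_0\big[(b-da)Q+d(a+b)B\big].\tag{5}$$

*Proof:* For all users $x,y$,
$$L_0[\eta_x(1-\eta_y)]\le (P\eta)_x(1-\eta_y)+\eta_x(1-(P\eta)_y)-2\eta_x(1-\eta_y),$$
with equality if $x\ne y$. Averaging over paths of length $i\ge1$ gives
$$L_0Q_i\le\tfrac2k\big[d(Q_{i+1}-Q_i)-(Q_i-Q_{i-1})\big].$$
Equality holds for $i=1,2$, because $G$ is simple. Since $Q_0=0$, induction yields $Q_{i+1}-Q_i\succeq d^{-i}Q$, with $\approx$ for $i=1,2$. This proves the first part of (4).

The indicator that $\eta_x$ differs from both $\eta_y$ and $\eta_z$ equals $\frac12(|\eta_x-\eta_y|+|\eta_x-\eta_z|-|\eta_y-\eta_z|)$. Hence
$$A_j+A_j'=Q+Q_j-Q_{j+1}\approx(1-d^{-j})Q.$$
Inserting the weights proves the second part of (4).

Let $S_j=\frac1k\langle U,(I-P^j)\eta\rangle$, with the standard inner product. Expanding the rates in $\alpha$ gives $J=kS_1$ for BD and $J=kS_2$ for DB. For IM, with $\tilde P=(I+kP)/(k+1)$, it gives
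$$J=\tfrac{k+1}{k}\langle U,(I-\tilde P^2)\eta\rangle=\tfrac{k}{k+1}(2S_1+kS_2).$$

Since $u(s,t)=u_{fn}-ast-b(1-s)(1-t)$, we have $S_j=bV_j'-aV_j$, where $V_j=N\,\mathbb E[\eta_z\eta_x(1-\eta_y)]$. Here $x$ is uniform, and $z$ and $y$ are reached from $x$ by independent simple random walks of 1 and $j$ steps. Separating the backtracking cases gives
$$V_1=\tfrac dk(Q-A_1),$$
$$V_2=\tfrac d{k^2}\big[Q-A_1+d(Q_2-A_2)\big]\approx\tfrac d{k^2}\big[(k+1)Q-A_1-dA_2\big].$$
For each rule, therefore, $J$ is $\approx$ a positive multiple of $b(Q-B')-a(Q-B)$. Eliminating $B'$ by (4) gives (5). ∎

### B. Comparison with the Tree

By (5), the drift is governed by the size of $B$ relative to $Q$. Cycles affect this ratio in two opposite ways. They let $Y$ and $Z$ meet around $X$, which raises it. They also let $X$ intercept $Y$ or $Z$, which lowers it. We show that for $k\ge36$ the first effect dominates, separately for each cycle length.

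*Lemma 2:* For every $\varepsilon>0$, we have $B\succeq(\hat\gamma-\varepsilon)Q$ and $B'\succeq(\hat\gamma-\varepsilon)Q$.

*Proof:* By symmetry it suffices to treat $B$. Fix $\eta$. For $\xi$ with law $\mu_\eta$, put
$$q(x,y)=\Pr(\xi_x=1,\xi_y=0),\qquad D(x,y)=q(x,y)+q(y,x),\qquad \kappa(x)=\frac1k\sum_{x'\sim x}D(x,x').$$

*Step 1: Two-point estimates.* The function $D$ satisfies the triangle inequality. By (2), $\mu_\eta(L_0F)\le\delta\mu_\eta(F)$ whenever $F\ge0$. So for $x\ne y$,
$$\frac1k\sum_{x'\sim x}D(x',y)+\frac1k\sum_{y'\sim y}D(x,y')\le(2+\delta)D(x,y).$$
The two averages are at least $\kappa(x)-D(x,y)$ and $\kappa(y)-D(x,y)$, respectively. Therefore
$$\kappa(x)+\kappa(y)\le(4+\delta)D(x,y)\qquad(x\ne y).\tag{6}$$
The second average is also at least $D(x,y)-\kappa(y)$. Therefore
$$\frac1k\sum_{x'\sim x}D(x',y)\le(1+\delta)D(x,y)+\kappa(y).\tag{7}$$
Inequality (7) holds trivially for $x=y$ as well.

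*Step 2: Three walks.* Start $Z,X,Y$ from a uniform $j$-path. At each step, move one of the three, chosen uniformly, to a uniform neighbor. Let $\sigma$ be the first collision time, and put $\omega=3/(3+\delta)$. By the same consequence of (2), the process $\omega^t\Pr(\xi_{X_t}=1,\ \xi_{Y_t}=\xi_{Z_t}=0)$, with the probability taken over $\xi$, is a supermartingale up to time $\sigma$. Hence
$$\bar A_j\ge N\,\mathbb E\big[\omega^\sigma q(X_\sigma,Y_\sigma);\ \sigma<\infty,\ Y_\sigma=Z_\sigma\big].\tag{8}$$

Suppose $k\le35$. Take $j=1$, and keep only the trajectories in which $X$ steps off the initial path and then $Y$ and $Z$ both step to $x$. This gives $\bar A_1\ge\omega^3\frac{2(k-2)}{27k^3}\bar Q$, and taking $\delta$ small proves the lemma. From now on, $k\ge36$.

*Step 3: Lifting to the tree.* Run the three walks on $\mathbb T$ from a fixed $j$-path. Independently choose a random covering map $\psi:\mathbb T\to G$ as follows. The image of $x$ is uniform, and the remaining neighbors of each vertex are mapped by a uniform bijection onto the unused neighbors of its image. The images of the walks then have the law used in (8). The restriction of $\psi$ to any finite subtree is uniform among locally injective homomorphisms.

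Let $E_j$ be the event that the walks collide in $\mathbb T$ and that their first collision, at time $\tau$, is between $Y$ and $Z$. On $E_j$, let $R$ be the subtree formed by the initial path and all edges traversed up to time $\tau$. Put
$$H_i=\sum_{j=1}^2\beta_j\,\mathbb E\big[\omega^\tau;\ E_j,\ \operatorname{dist}(X_\tau,Y_\tau)=i\big].$$
Since $\psi$ maps a fixed path to a uniform non-backtracking path,
$$N\sum_j\beta_j\,\mathbb E[\omega^\tau q(\psi X_\tau,\psi Y_\tau);E_j]=\sum_{i\ge1}H_i\bar Q_i .$$
If $E_j$ occurs and $\psi$ is injective on $R$, then $\sigma=\tau$ and the trajectory contributes to (8). Consequently
$$\bar B\ge\sum_{i\ge1}H_i\bar Q_i+\beta_1\,\mathrm{Gain}-\beta_1\,\mathrm{Loss}_1-\beta_2\,\mathrm{Loss}_2 .\tag{9}$$
Here $\mathrm{Gain}$ is the contribution to (8), for $j=1$, of the trajectories that collide in $G$ before any collision in $\mathbb T$, and
$$\mathrm{Loss}_j=N\,\mathbb E\big[D(\psi X_\tau,\psi Y_\tau);\ E_j,\ \psi\text{ is not injective on }R\big].$$

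*Step 4: The gain.* For $\ell\ge3$, let $\mathcal C_\ell$ be the set of rooted, oriented simple cycles $(v_0,\dots,v_{\ell-1})$ of $G$, with indices modulo $\ell$. Define
$$\Delta(t)=\frac1{kd^{\ell-1}}\sum_{\mathcal C_\ell}D(v_0,v_t),\qquad W_\ell=2^{2-\ell}\sum_{t=1}^{\ell-1}\binom{\ell-2}{t-1}\Delta(t).$$

Start from $(Z,X,Y)=(v_{\ell-1},v_0,v_1)$, which has probability $1/(Nkd)$. Let $X$ stay still while $Y$ and $Z$ move toward each other along the rest of the cycle and meet at $v_t$. There are $\binom{\ell-2}{t-1}$ orders for their steps. Each has weight $((3+\delta)k)^{2-\ell}$, including the factor $\omega^\sigma$. All these trajectories are distinct, and none has collided in $\mathbb T$.

Reflecting the cycle shows that $\sum_{\mathcal C_\ell}q(v_0,v_t)=\frac12\sum_{\mathcal C_\ell}D(v_0,v_t)$. Thus
$$\mathrm{Gain}\ge\sum_{\ell\ge3}\frac12\Big(\frac{2d}{(3+\delta)k}\Big)^{\ell-2}W_\ell\ge\sum_{\ell\ge3}0.32\cdot0.64^{\ell-3}\,W_\ell .\tag{10}$$

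We also need two bounds in terms of $W_\ell$:
$$\frac2{kd^{\ell-1}}\sum_{\mathcal C_\ell}\kappa(v_0)\le(4+\delta)W_\ell,\qquad \max_t\Delta(t)\le\ell W_\ell .\tag{11}$$
The first follows from (6) and rotation invariance. For the second, average the inequality $\Delta(1)\le\Delta(t)+\Delta(t+1)$ over $1\le t\le\ell-2$ with weights $2^{3-\ell}\binom{\ell-3}{t-1}$. Pascal's rule gives $\Delta(1)\le2W_\ell$, and the triangle inequality gives $\Delta(t)\le\frac\ell2\Delta(1)$.

*Step 5: The loss.* If $\psi$ is not injective on $R$, choose two vertices of $R$ with the same image at minimal distance $\ell$. The path between them is mapped onto a simple cycle, and $\ell\ge3$. We take a union bound over such paths.

Fix a trajectory in $E_j$ for which $R$ has $n$ edges. Fix a path $\Pi\subseteq R$ of length $\ell$, with an orientation, and put $m=n-\ell$. The image of $\Pi$ traces a given member of $\mathcal C_\ell$ with probability $1/(Nkd^{\ell-1})$. Condition on this event.

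Suppose the vertex of $\Pi$ nearest to $X_\tau$ has position $s$. The path from that vertex to $X_\tau$ has at most $m$ edges. Its image is a walk from $v_s$ in which each step is uniform over at least $k-2$ neighbors. Put
$$\lambda=(1+\delta)\frac{k}{k-2}\le1.08 .$$
By (7), one step of this walk raises the expectation of $D(\cdot,v_s)$ from a value $\phi$ to at most $\lambda(\phi+\kappa(v_s))$. Hence $\mathbb E\,D(\psi X_\tau,v_s)\le m\lambda^m\kappa(v_s)$. The same holds for $Y_\tau$, with some position $s'$. The conditional expectation of $D(\psi X_\tau,\psi Y_\tau)$ is therefore at most
$$m\lambda^m\big(\kappa(v_s)+\kappa(v_{s'})\big)+D(v_s,v_{s'}).$$
Summing over $\mathcal C_\ell$ and using (11), the path $\Pi$ contributes at most $((4+\delta)m\lambda^m+\ell)W_\ell$ to the loss of this trajectory.

A tree with $\ell+m$ edges has at most $\binom{m+2}2$ paths of length $\ell$. Indeed, at most $m+1$ vertices lie at distance exactly $\ell$ from a given leaf, so deleting that leaf gives an induction on $m$. Next,
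$$\max_m\, m\binom{m+2}2\,0.6^m<8.2,\qquad \max_m\binom{m+2}2\,1.8^{-m}<2,$$
the maxima being attained at $m=5$ and $m=2$. So all paths of length $\ell$ together contribute at most
$$(33+2\ell)\,1.8^{\,n-\ell}\,W_\ell .\tag{12}$$

It remains to average $1.8^n$. Let $\nu_t$ count the steps up to time $t$ that do not decrease $\operatorname{dist}(Y,Z)$. A decreasing step uses an edge that already belongs to the subtree, so $n\le j+1+\nu_\tau$. Until the first collision, the process $1.8^{\nu_t}(2/k)^{\operatorname{dist}(Y_t,Z_t)}$ is a supermartingale, because for $k\ge36$
$$\frac13\cdot1.8+\frac2{3k}\cdot\frac k2+\frac23\cdot\frac{3.6}k\le1 .$$
Hence $\mathbb E[1.8^n;E_j]\le(3.6/k)^{j+1}$. Since $(3.6/k)^2+d(3.6/k)^3\le0.046$, the bound (12) gives
$$\mathrm{Loss}_1+d\,\mathrm{Loss}_2\le\sum_{\ell\ge3}0.046\,(33+2\ell)\,1.8^{-\ell}\,W_\ell\le\sum_{\ell\ge3}0.31\cdot0.64^{\ell-3}\,W_\ell .\tag{13}$$
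For the last inequality, the coefficient at $\ell=3$ is below $0.308$, and the ratio of consecutive coefficients is below $0.59$.

*Step 6: Conclusion.* All three rules have $\beta_2\le d\beta_1$. So (9), (10) and (13) give
$$\bar B\ge\sum_{i\ge1}H_i\bar Q_i+0.01\,\beta_1\sum_{\ell\ge3}0.64^{\ell-3}W_\ell .$$
Two walks at distance $i$ in $\mathbb T$ never meet with probability $1-d^{-i}=\frac{d-1}dw_i$. By monotone convergence, $\sum_iH_iw_i\uparrow\gamma_*$ as $\delta\downarrow0$. Choose $\delta$ and $i_0$ with $\sum_{i\le i_0}H_iw_i\ge\gamma_*-\varepsilon$, and drop the terms with $i>i_0$. Since $\bar B\approx B$ and $\bar Q_i\approx Q_i\succeq w_iQ$,
$$B\succeq(\gamma_*-\varepsilon)Q+0.01\,\beta_1\sum_{\ell\ge3}0.64^{\ell-3}W_\ell .\tag{14}$$
The last sum is nonnegative, and the lemma follows. ∎

### C. Stable State of Information Diffusion

*Theorem 1:* Fix $k\ge3$ and one of the three rules. Suppose that $\Gamma_{\hat k}>0$ on $[0,1]$, that is,
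$$b>(\hat k-1)a\qquad\text{and}\qquad(\hat k-1)b>a .\tag{15}$$
Then there are $\alpha_0,c,C>0$ such that the following holds for every $0<\alpha\le\alpha_0$, every connected $k$-regular network and every initial set of $M_0$ forwarding users. All users eventually forward with probability at least $1-e^{-c\alpha M_0}$, and the expected time to absorption is at most $CN/\alpha$.

*Proof:* Recall that $d\hat\gamma=k/\hat k-1$. If $a+b\ge0$, insert the lower bound on $B$ from Lemma 2 into (5). As $\varepsilon\to0$, the resulting coefficient of $c_0Q$ tends to
$$b-da+(a+b)d\hat\gamma=\frac k{\hat k}\big(b-(\hat k-1)a\big)>0 .$$
If $a+b<0$, use instead $(1-1/d-\hat\gamma+\varepsilon)Q\succeq B$, which follows from (4) and Lemma 2. The coefficient then tends to
$$b-da+(a+b)(d-1-d\hat\gamma)=\frac k{\hat k}\big((\hat k-1)b-a\big)>0 .$$
In both cases, $J\ge2c_1Q+L_0\Phi$ for some $c_1>0$ and some tame $\Phi$. We may assume that $\Phi$ vanishes at the all-zero state.

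Put $\Psi=M-\alpha\Phi$. For small $\alpha$, Lemma 1 and (3) give $L_\alpha\Psi\ge c_1\alpha Q$, and each additional forwarding user raises $\Psi$ by an amount in $[\frac12,\frac32]$. The total switching rate is $O(Q)$. Thus, for $0<s\le1$,
$$L_\alpha e^{-s\Psi}\le e^{-s\Psi}\,Q\,\big(-sc_1\alpha+O(s^2)\big).$$
This is nonpositive for $s=2c\alpha$ with $c$ small. By optional stopping, the extinction probability is at most the initial value of $e^{-s\Psi}$, which is at most $e^{-c\alpha M_0}$.

Finally, $Q\ge1/k$ before absorption, and $0\le\Psi\le3N/2$. So the expected absorption time is at most $3kN/(2c_1\alpha)$. ∎

Theorem 1 of [1] predicts full forwarding when $u_{ff}>u_{fn}>u_{nn}$, that is, when $a<0<b$. Condition (15) contains this case. It also strictly contains the set of payoffs with $\Gamma_k>0$ on $[0,1]$. The next section shows that for $k\ge36$ it cannot be enlarged, except possibly on its boundary.

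## IV. Information Diffusion over Expander Network

### A. General Case

An *expander sequence* is a sequence of $k$-regular graphs with $N\to\infty$ in which the second largest eigenvalue of $P$ is at most $1-g$, for a fixed $g>0$. It is *locally tree-like* if $|\mathcal C_\ell|=o(N)$ for each $\ell$. Constants may now also depend on the sequence.

Parts 1 and 2 of the next theorem are the extremal statement. Part 3 is an averaging result of the kind established in [6], [7]. We prove it here because we need it at fixed $\alpha$.

*Theorem 2:* Fix $k\ge3$ and one of the three rules. Every expander sequence has a subsequence and a number $K$, independent of the payoffs, with the following properties.

1. $2\le K\le\hat k$.
2. If the subsequence is locally tree-like, then $K=k_*$. For $k\ge36$, the converse also holds.
3. Let $p_0\in(0,1)$ satisfy $\Gamma_K(p_0)\ne0$, and let $p_\infty$ be the limit of the solution of $\dot p=p(1-p)\Gamma_K(p)$ started at $p_0$. For every $\varepsilon>0$ there are $\alpha_0,c,C>0$ such that, for each fixed $0<\alpha\le\alpha_0$ and any initial states with $p_f(0)\to p_0$,
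$$\Pr\big(|p_f(t)-p_\infty|\le\varepsilon\ \text{ for all }\ C/\alpha\le t\le e^{c\alpha N}\big)\to1$$
along the subsequence.

*Proof:* We begin with a meeting estimate. We have $P_t(x,y)\le1/N+e^{-gt}$. Two independent walks that meet stay together for a unit of time with probability at least $e^{-2}$. Comparing with the expected time spent together, they meet during $[s,t]$ with probability at most
$$8\big((t+1)/N+e^{-gs}/g\big).\tag{16}$$
The same bound holds for a meeting during $[0,t]$ if one walk is first run alone for time $s$.

*Part 1.* Start coalescing walks from a uniform $j$-path. Consider three events at time $t$:

- $X$ and $Z$ are separate, with probability $\zeta(t)$;
- $Y$ and $Z$ have coalesced and $X$ is separate, with probability $r_j(t)$;
- all three walks are separate, with probability $h_j(t)$.

These functions are uniformly Lipschitz, so along a subsequence they converge for every $t$. The limit functions converge as $t\to\infty$, because $\zeta$, $h_j$ and $r_j+h_j$ are nonincreasing. Call the final limits $\zeta,r_j,h_j$, and put $r=\sum_j\beta_jr_j$ and $h=\sum_j\beta_jh_j$.

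Start the voter model from independent Bernoulli$(p)$ strategies. By duality, the expectations of $Q/N$, $B/N$ and $B'/N$ at time $t$ converge, as $N\to\infty$ and then $t\to\infty$, to
$$\zeta p(1-p),\qquad p(1-p)\big(r+h(1-p)\big),\qquad p(1-p)(r+hp).\tag{17}$$
A tame statistic has oscillation $O(N)$. So, by Dynkin's formula,
$$F\succeq0\quad\Longrightarrow\quad\frac1{tN}\int_0^t\mathbb E\,F(\eta(v))\,dv\ge-O(1/t).\tag{18}$$
Apply (18) to (4) and to Lemma 2, letting $p\to1$ in the latter. This gives
$$2r+h=(1-1/d)\zeta,\qquad r\ge\hat\gamma\zeta .\tag{19}$$
The spectral gap gives $Q\ge gNp_f(1-p_f)$, and the variance of $p_f(t)$ is at most $(t+1)/N$. Hence $\zeta\ge g>0$. Define
$$K=\frac k{1+dr/\zeta}.$$
By (19) and $h\ge0$, we have $2\le K\le\hat k$.

*Part 2.* On a locally tree-like subsequence, the limits at each fixed time are those of $\mathbb T$. So $\zeta=(d-1)/d$ and $r_j=r_j^*$, which gives $K=k_*$.

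Conversely, let $k\ge36$, and suppose that $|\mathcal C_\ell|/N$ is bounded away from zero along a further subsequence. Evaluate $D$ and $\kappa$ at the state $\eta(v)$ of the voter model above, and denote their expectations by $D^*$ and $\kappa^*$. These satisfy (6) and (7) by linearity. Also, $D^*(x,y)$ equals $2p(1-p)$ times the probability that walks from $x$ and $y$ do not meet by time $v+T$.

Put $f=D^*(\cdot,x)$. By (7), $(P-I)f\le\delta f+\kappa^*(x)$. Since $f(x)=0$, it follows that $P_sf(x)\le se^{\delta s}\kappa^*(x)$. By (16), there is an $s$ depending only on $g$ such that $P_sf(x)\ge p(1-p)$ for large $N$. Together with (6), this gives
$$D^*(x,y)\ge \frac{p(1-p)}{5se^{s}}\qquad\text{for all }x\ne y.$$
Thus, for large $N$, $\mathbb E\,W_\ell/N\ge c_2\,p(1-p)$, where $c_2>0$ does not depend on $\delta$, $v$ or $p$. Apply (18) to (14), and let $\varepsilon\to0$ and $p\to1$. The result is $r>\gamma_*\zeta$, that is, $K<k_*$.

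*Part 3.* For an arbitrary state $\eta$, duality gives
$$\bar A_j/N=\mathbb E\big[\eta_{X_T}(1-\eta_{Y_T})(1-\eta_{Z_T})\big].$$
We have $\Pr(T<2s)\le2s\delta$. Outside an event controlled by (16), the walks that are separate at time $s$ move as independent walks until time $T$. Each has a uniform position at time $s$, and the root mean square of $P_t\eta-p_f$ is at most $e^{-gt}$. Therefore
$$\bar A_j/N=p_f(1-p_f)\big(r_j(s)+h_j(s)(1-p_f)\big)+O\big(s\delta+e^{-gs}+1/(\delta N)\big).$$
The same argument gives $\bar Q/N=\zeta(s)p_f(1-p_f)$ up to the same error.

By the definition of $K$ and (19), $dr=\zeta(k/K-1)$ and $dh=\zeta k(K-2)/K$. So substituting (17) into (5) produces the function
$$\varphi(p)=c_0\,\zeta\,\frac kK\,p(1-p)\,\Gamma_K(p).$$
Given $\varepsilon'>0$, choose $s$ large and then $\delta$ small. We obtain a tame $\Phi$ such that, for large $N$ and all $\eta$,
$$|J-N\varphi(p_f)-L_0\Phi|\le\varepsilon'N .$$
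For small $\alpha$, the process $\Psi=(M-\alpha\Phi)/N$ then has drift within $2\alpha\varepsilon'$ of $\alpha\varphi(p_f)$. Its increments differ from those of $p_f$ by $O(\alpha)$.

The jumps of $\Psi$ are at most $2/N$ and occur at rate $O(N)$. Fix $t_0$. By the exponential martingale inequality, on any window of length $t_0/\alpha$ the martingale part of $\Psi$ moves by more than $\varepsilon'$ with probability at most $2e^{-2c\alpha N}$, for some $c>0$. Otherwise, Gronwall's inequality keeps $p_f$ within
$$\big((2t_0+1)\varepsilon'+O(\alpha)\big)e^{t_0\max|\varphi'|}\tag{20}$$
of the solution of $\dot p=\alpha\varphi(p)$ with the same value at the start of the window.

We may assume $\varepsilon$ is so small that the flow of $\varphi$ moves all points of $[0,1]$ within $\varepsilon$ of $p_\infty$ monotonically to $p_\infty$. Choose $t_0$ so that in time $t_0$ this flow carries both $p_0$ and the $\varepsilon/2$-neighborhood of $p_\infty$ into the open $\varepsilon/4$-neighborhood. Then choose $\varepsilon'$ and $\alpha_0$ so that (20) is at most $\varepsilon/4$. A union bound over the windows up to time $e^{c\alpha N}$ proves the claim with $C=t_0$. ∎

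The theorem applies as follows to the two cases discussed in [1]. We assume $u_{ff}>u_{nn}$, that is, $b>a$; the opposite case is symmetric.

- *Case 1:* $u_{fn}>u_{ff}$ and $u_{fn}>u_{nn}$.

The stable state is $\min(1,p_K)$, read as 1 when $K=2$. By (1), it is at least $\min(1,p_{\hat k})$, and
$$p_{\hat k}-p_k=\frac{b-a}{a+b}\cdot\frac{k-\hat k}{(k-2)(\hat k-2)}>0 .$$
So whenever $p_k<1$, the formula of [1] underestimates the weak-selection stable state on every expander sequence. For $k\ge36$ and $p_{k_*}\le1$, the displayed difference is exactly the smallest possible error. Under IM it is of order $k^{-3}$, which is consistent with the close agreement found in the simulations of [1].

- *Case 2:* $u_{ff}>u_{fn}$ and $u_{nn}>u_{fn}$.

Here an interior root is a threshold rather than a stable state. On every expander sequence, under weak enough selection, any positive initial fraction above $p_{\hat k}$ is driven close to 1.

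### B. Special Cases

*Random regular networks.* For fixed $k\ge3$, the second adjacency eigenvalue of a uniform random $k$-regular graph is at most $2\sqrt{k-1}+o(1)$ with high probability [12]. Its number of cycles of each fixed length is bounded in probability [13]. Hence locally tree-like expander sequences exist for every $k\ge3$.

*Corollary 1:* Let $k\ge36$. The conclusion of Theorem 1 holds if
$$\min\{\,b-(k_*-1)a,\ \ (k_*-1)b-a\,\}$$
is positive, and it fails if this minimum is negative. The failure statement holds for every $k\ge3$.

*Proof:* The first statement is Theorem 1. If the minimum is negative, then $\Gamma_{k_*}(p_0)<0$ for some $p_0\in(0,1)$, and so $p_\infty<p_0$. By Theorem 2, on a locally tree-like expander sequence started at $p_0$, full forwarding is with high probability not reached by time $e^{c\alpha N}$. The conclusion of Theorem 1 and Markov's inequality would give full forwarding by time $N^2$ with high probability. ∎

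*Clustered networks.* The effective degree can be far below $k_*$. For large $k$, take the Cartesian product of the complete graph on $k-2$ vertices with a locally tree-like cubic expander sequence. This is a $k$-regular expander sequence.

With probability $1-O(1/k)$, the three walks start at distinct vertices of one clique. There each pair meets at rate $2/k$, and each walk leaves at rate $3/k$. So $Y$ and $Z$ coalesce first with probability $2/15$. The next event is a departure with probability $3/4$. The two projections to the cubic tree then never meet with probability $1/2$. Thus $r\ge\frac1{20}-O(1/k)$, and $K\le20+O(1/k)$. In the weak-selection limit, therefore, a large degree alone does not make the stable state insensitive to network structure.

## V. Conclusion

We studied what the degree of a uniform degree network guarantees about evolutionary information diffusion under weak selection. For $k\ge36$, the guarantee is the formula of [1] with $k$ replaced by the tree constant $k_*$. This formula gives, up to its boundary, the exact region of takeover on all connected $k$-regular networks. On expanders it gives a sharp one-sided bound on the stable state, and only locally tree-like networks have effective degree $k_*$.

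For $3\le k\le35$, we have shown only that the optimal constant lies between $k_*$ and $\hat k<k$. We do not know whether the tree is extremal for these degrees, or whether the bound on interior states holds without expansion.
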